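# The Minimax Rate for One Coefficient in High-Dimensional M-Estimation with an Arbitrary Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely one coefficient can be learned in a sparse high-dimensional index model defined by a convex loss. For any convex loss and any convex class of outcome distributions satisfying margin and moment conditions, the minimax rate is $n^{-1/2}+\varepsilon_n^2+\Delta(\varepsilon_n)$. Here $\varepsilon_n$ is the $\ell_2$ rate of the $\ell_1$-penalized M-estimator, and $\Delta(\varepsilon)$ is the largest Jensen gap of the M-functional between two outcome distributions within Hellinger distance $\varepsilon$. The rate is attained by a debiasing procedure that needs neither a second derivative of the loss nor sparsity of the inverse Hessian. For location losses and Lipschitz densities, the rate known from the linear model holds if and only if the loss has a locally square-integrable second derivative. We also obtain confidence intervals in two censored panel settings left open by Chetverikov and Sørensen (2021).

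## 1 Introduction

Debiasing an $\ell_1$-penalized estimator is the standard way to obtain confidence intervals in a high-dimensional model. For linear and binary response models, we know how much sparsity any method needs for this purpose. For other losses, the literature mostly offers sufficient conditions derived case by case. In this paper, we give one formula for the best attainable precision under a general convex loss, and we construct an estimator that attains it.

We use the framework of Chetverikov and Sørensen (2021), henceforth CS, in its conditional form. The regressors $X\in\mathbb R^p$ and the possibly multivariate outcome $Y\in\mathcal Y$ satisfy
$$X^\top\theta_0=\operatorname*{argmin}_{t\in\mathbb R}\ \mathrm E[m(t,Y)\mid X],\tag{1.1}$$
where the known loss $m$ is convex, but not necessarily smooth, in $t$. We observe $n$ independent copies of $(X,Y)$ and assume that $\sum_j|\theta_{0,j}|^q\le s_q$ for some $q\in[0,1]$, with $q=0$ meaning exact sparsity. The target is $\beta_0:=\theta_{0,1}$. Put
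$$\eta_n:=\sqrt{(\ln p)/n},\qquad s_n:=s_q\eta_n^{-q},\qquad \varepsilon_n:=\sqrt{s_n}\,\eta_n .$$

CS show how to choose the penalty so that the $\ell_1$-penalized M-estimator has $\ell_2$ error of order $\varepsilon_n$ when $\ln n\lesssim\ln p$. That result allows kinked losses. Their inference theorem is narrower. It requires a piecewise three times differentiable loss with a Lipschitz derivative, an $\ell_1$-consistent estimator of the debiasing vector and, under exact sparsity, $s_0^2\ln p=o(\sqrt n)$. One would like to know which of these restrictions belong to the problem and which to the method.

Let $T(Q):=\operatorname{argmin}_t\mathrm E_Q[m(t,Y)]$ denote the M-functional, and suppose that the conditional distributions of $Y$ lie in a convex class $\mathcal Q$. Define the *Jensen modulus*
$$\Delta(\varepsilon):=\sup\left\{\left|T\Big(\frac{Q+Q'}2\Big)-\frac{T(Q)+T(Q')}2\right| :\ Q,Q'\in\mathcal Q,\ d(Q,Q')\le\varepsilon\right\},\tag{1.2}$$
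where $d$ is equivalent to the Hellinger distance. Our main result, Theorem 3.1, is that the minimax rate for $\beta_0$ is
$$n^{-1/2}+\varepsilon_n^2+\Delta(\varepsilon_n).\tag{1.3}$$
The high-dimensional problem thus reduces to a calculation with two outcome distributions and no regressors.

The Jensen gap enters through omitted variables. Regressors whose joint contribution to the index is of order $\varepsilon_n$ can be hidden among the candidates so that no test detects them. The researcher then sees a mixture of conditional distributions. The coefficient that fits this mixture is wrong by the amount by which $T$ fails to commute with mixing, an effect known as non-collapsibility (Gail et al., 1984). The theorem says that a two-point version of this effect is the only obstacle beyond those present in the linear model.

The upper bound has two ingredients. First, $\Delta$ is dual to the problem of finding the best substitute for the second derivative of the loss. Second, such a substitute is typically a noisy function of the outcome, so we cannot condition on the regressors as Javanmard and Montanari (2014) do. We instead learn the debiasing direction by a sequential scheme, which approximately solves the *population* orthogonality equations whether or not their solution is sparse.

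The literature on debiasing is large, and we discuss only the closest work. The method goes back to Zhang and Zhang (2014), van de Geer et al. (2014), Javanmard and Montanari (2014) and Belloni et al. (2014). Cai and Guo (2017) establish the rate $n^{-1/2}+s_0\ln p/n$ in the linear model with unknown design, and Cai et al. (2023) treat binary outcomes. These are cases with $\Delta(\varepsilon)\lesssim\varepsilon^2$. For quantile regression, Belloni et al. (2019) and Sun and Xia (2025) estimate the conditional density at each observation; the former assume sparse models for neighboring quantiles. We let the conditional distribution depend on $X$ in any way consistent with (1.1). Chetverikov, Sørensen and Tsyvinski (2026) reduce the remainder through higher-order orthogonality, and our lower bound limits what any such method can achieve in the worst case. Finally, Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) show that a first-order Hellinger modulus, evaluated at $n^{-1/2}$, governs the estimation of linear functionals. We use their duality as a tool. The modulus in (1.3) is of second order and is evaluated at the detection boundary $\varepsilon_n$.

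Section 2 introduces examples. Section 3 states the minimax theorem, Section 4 constructs the estimator, and Section 5 computes the rate in the examples. All proofs are in the appendices.

### Notation

We write $\psi(t,y)$ for the right derivative of $m(\cdot,y)$ at $t$, and $g_Q(t):=\mathrm E_Q[\psi(t,Y)]$. Averages over $i\in I$ are denoted by $\mathbb E_I$. The projection onto $[-c,c]$ is $[\,\cdot\,]_c$, applied coordinatewise to vectors, and $\mathbf e_1$ is the first unit vector. Le Cam's distance is defined by
$$d(Q,Q')^2:=\chi^2\Big(Q\,\Big\|\,\frac{Q+Q'}2\Big)=\frac12\int\frac{(dQ-dQ')^2}{dQ+dQ'} .$$
It is within a factor $\sqrt2$ of the Hellinger distance. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $m$, $\mathcal Q$, the numbers $\kappa,\kappa'$ below and the constants in the assumptions. Such statements are understood for large $n$ or small $\varepsilon$.

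## 2 Examples

Each example consists of a loss and a class of outcome distributions.

**Example 1 (Binary Response Model).** Let $m(t,y)=-y\ln F(t)-(1-y)\ln(1-F(t))$, where $F$ is the logistic or the normal distribution function. Let $\mathcal Q$ consist of all Bernoulli distributions. ∎

**Example 2 (Location Losses).** Let $m(t,y)=\rho(t-y)$, where $\rho$ is convex with unique minimizer zero. This covers the check, Huber and power losses. Let $\mathcal Q$ consist of the $L$-Lipschitz densities that vanish outside $[-2,2]$ and are at least $c_f$ on $[-3/2,3/2]$. The constant $L$ is sufficiently large, and $c_f>0$ is sufficiently small. ∎

**Example 3 (Expectile Model with Bunching).** Let $m(t,y)=|\tau-\mathbf 1(y<t)|(y-t)^2$ with $\tau\in(0,1)$, $\tau\ne1/2$. Fix $\nu\in[0,1]$ and $L\ge2$. Let $\mathcal Q$ consist of the absolutely continuous distributions on $[-2,2]$ with $Q(I)\le L|I|^\nu$ for all intervals $I$. The case $\nu=1$ is that of bounded densities, and $\nu=0$ allows arbitrary bunching. ∎

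**Example 4 (Panel Censored Model).** The two-period model of Honoré (1992) can be written as
$$Y_1=(V_1+X^\top\theta_0)_+,\qquad Y_2=(V_2)_+,$$
where $X$ is the difference of the regressors across periods, and $(V_1,V_2)$ absorbs the fixed effect and is exchangeable given $X$. Honoré's trimmed least squares (LS) and trimmed least absolute deviations (LAD) losses have
$$\begin{aligned}\psi^{\rm LS}(t,y)&=2\big(\min\{\max\{t,-y_2\},y_1\}+y_2-y_1\big),\\ \psi^{\rm LAD}(t,y)&=\big(\mathbf 1(y_1>0)+\mathbf 1(y_2>0)\big)\mathbf 1(y_1-y_2\le t)-\mathbf 1(y_1>0).\end{aligned}$$
We assume that the conditional density of $(V_1,V_2)$ is $L$-Lipschitz and vanishes outside $[-L,L]^2$. Both scores then have conditional mean zero at $t=X^\top\theta_0$. CS leave inference open for trimmed LAD, and for trimmed LS at $\theta_0=0$. ∎

## 3 The Minimax Rate

We normalize the range of the index to lie in $(-1,1)$. Any other bounded interval can be reduced to this one by rescaling. Neither $m$ nor $\mathcal Q$ depends on $n$.

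**Assumption 3.1 (Outcome Distributions).** The class $\mathcal Q$ is convex and dominated by a $\sigma$-finite measure. For each $t\in(-1,1)$, there is a $Q\in\mathcal Q$ with $g_Q(t)=0$.

**Assumption 3.2 (Margin and Moments).** There are constants $0<c_M\le1\le C_M$ such that, for all $Q\in\mathcal Q$ and $-1\le t\le t'\le1$,
$$c_M(t'-t)\le g_Q(t')-g_Q(t)\le C_M(t'-t)\qquad\text{and}\qquad \mathrm E_Q[\psi(t,Y)^4]\le C_M^4 .$$

Classes defined by bounds on moments, densities or derivatives are convex. The second part of Assumption 3.1 says that every value of the index is possible. Assumption 3.2 bounds the curvature of the expected loss from both sides and asks for no smoothness of the loss itself.

We write $T(Q)$ for the zero of $g_Q$ in $(-1,1)$, when there is one. For $\kappa\in(0,1)$, let $\mathcal Q_\kappa:=\{Q\in\mathcal Q:|T(Q)|\le\kappa\}$, and let $\Delta_\kappa$ be the modulus (1.2) computed over $\mathcal Q_\kappa$.

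Fix $c_X\in(0,1/8]$ and $C_X\ge3$. The model $\mathcal P_n(\kappa)$ consists of all distributions $P$ of $(X,Y)$ such that:

1. $\mathrm E[(X^\top u)^2]\ge c_X$ and $\mathrm E[\exp((X^\top u)^2/C_X^2)]\le2$ for all unit vectors $u$;
2. for some $\theta_0$ with $\sum_j|\theta_{0,j}|^q\le s_q$, the conditional distribution $Q_X$ of $Y$ given $X$ satisfies $Q_X\in\mathcal Q_\kappa$ and $T(Q_X)=X^\top\theta_0$ almost surely.

The minimax error is
$$R_n(\kappa):=\inf\Big\{r>0:\ \sup_{P\in\mathcal P_n(\kappa)}\mathrm P\big(|\widehat\beta-\beta_0|>r\big)\le\tfrac14\text{ for some estimator }\widehat\beta\Big\}.$$

**Assumption 3.3 (Growth).** We have $s_q\ge3$, $p\to\infty$, $\varepsilon_n\to0$ and $\ln^3p\lesssim n$. Moreover, $s_n\le p^{1/2-c_S}$ for a constant $c_S>0$.

The last condition is used only for the lower bound. It also appears in Cai and Guo (2017).

**Theorem 3.1 (Minimax Rate).** *Let Assumptions 3.1–3.3 hold, and put*
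$$r_n(\kappa):=n^{-1/2}+\varepsilon_n^2+\Delta_\kappa(\varepsilon_n).$$
*Then for all $0<\kappa<\kappa'<1$,*
$$R_n(\kappa)\lesssim r_n(\kappa')\qquad\text{and}\qquad r_n(\kappa)\lesssim R_n(\kappa').$$

**Remark 3.1 (The Two Intervals).** The arbitrarily small gap between $\kappa$ and $\kappa'$ removes effects at the endpoints of the index range. Quantifying over $\kappa$ gives an exact statement: $R_n(\kappa)\lesssim a_n$ for every $\kappa<1$ if and only if $r_n(\kappa)\lesssim a_n$ for every $\kappa<1$. In Examples 1–3, the order of $r_n(\kappa)$ does not depend on $\kappa$, so $R_n(\kappa)\asymp r_n(\kappa)$. ∎

**Remark 3.2 (Least Favorable Designs).** The lower bound uses $X=(D,1,DW^\top)^\top$, where $D$ is a fair coin and $W$ is nearly standard normal. It therefore applies to the treatment coefficient in an interacted regression for a randomized experiment. For the square loss, $T$ is the mean and $\Delta_\kappa=0$, so we recover the rate of Cai and Guo (2017). ∎

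## 4 Debiased Estimation and Inference

We first describe what replaces the second derivative of the loss, and then construct the estimator.

### 4.1 Curvature Weights

Let $0<\varepsilon\le1$ and $b\ge\varepsilon^2$. For a measurable $w:[-\kappa,\kappa]\times\mathcal Y\to\mathbb R$, write $w_Q(t):=\mathrm E_Q[w(t,Y)]$. We call $w$ an *$(\varepsilon,b)$-weight* on $\mathcal Q_\kappa$ if, for all $Q\in\mathcal Q_\kappa$ and $|t|\le\kappa$,
$$\big|g_Q(t)-(t-T(Q))\,w_Q(t)\big|\le b\big(1+(t-T(Q))^2/\varepsilon^2\big),\tag{4.1}$$
$$\mathrm E_Q[w(t,Y)^2]\le b^2/\varepsilon^4,\qquad c_M/2\le w_Q(t)\le2C_M .\tag{4.2}$$
Thus $b$ bounds both the error of linearizing the score with $w$ and the price of the noise in $w$. Let $B_\kappa(\varepsilon)$ be the infimum of the $b$ for which such a weight exists.

An $(\varepsilon,b)$-weight is also an $(A\varepsilon,A^2b)$-weight for $1\le A\le1/\varepsilon$. The constant $w\equiv C_M$ is an $(\varepsilon,C_M\varepsilon)$-weight. Hence
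$$B_\kappa(A\varepsilon)\le A^2B_\kappa(\varepsilon),\qquad \varepsilon^2\le B_\kappa(\varepsilon)\le C_M\varepsilon.\tag{4.3}$$

**Theorem 4.1 (Duality).** *Let Assumptions 3.1 and 3.2 hold. Then for $0<\kappa<\kappa'<1$,*
$$\varepsilon^2+\Delta_\kappa(\varepsilon)\lesssim B_\kappa(\varepsilon)\lesssim\varepsilon^2+\Delta_{\kappa'}(\varepsilon).$$

### 4.2 Debiasing without a Sparse Inverse Hessian

Let $w$ be an $(\varepsilon,b)$-weight on $\mathcal Q_\kappa$. Let $\sigma\in[1,b/\varepsilon^2]$ be such that $\mathrm E_Q[w(t,Y)^2]\le\sigma^2$ for all $Q\in\mathcal Q_\kappa$ and $|t|\le\kappa$. Take disjoint subsamples $I_1,I_2,I_3$ of size $N:=\lfloor n/3\rfloor$, labeled so that $I_2=\{1,\dots,N\}$.

**Algorithm 4.1 (Sequential Debiasing).**

*Step 1 (Initiate).* Compute an estimator $\widetilde\theta$ from $I_1$. For $i\in I_2\cup I_3$, put $t_i:=[X_i^\top\widetilde\theta]_\kappa$ and $w_i:=w(t_i,Y_i)$.

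*Step 2 (Orthogonalize).* Put $\zeta:=\eta_n/\sigma$ and $M_0:=0\in\mathbb R^p$. For $i=1,\dots,N$, let $u_i:=\sinh(M_{i-1})$ coordinatewise, and
$$v_i:=-\frac{2}{c_Mc_X}\,\frac{u_i}{\|u_i\|_2},\qquad M_i:=M_{i-1}+\big[\zeta\,(w_iX_iX_i^\top v_i-\mathbf e_1)\big]_1,$$
with $v_i:=0$ if $u_i=0$. Set $\widetilde v:=N^{-1}\sum_{i=1}^Nv_i$.

*Step 3 (Update).* With $S_i:=\psi(t_i,Y_i)+(X_i^\top\widetilde\theta-t_i)w_i$, set
$$\widehat\beta:=\widetilde\theta_1-\mathbb E_{I_3}[S_iX_i^\top\widetilde v],\qquad \widehat\sigma^2:=\mathbb E_{I_3}[(S_iX_i^\top\widetilde v)^2].$$

Step 2 takes $O(np)$ operations. The vector $M_i$ records the accumulated violation of the orthogonality equations, and $v_i$ pushes against the largest violations. Let $H:=\mathrm E[w_iX_iX_i^\top\mid I_1]$, where conditioning on $I_k$ means conditioning on that subsample.

**Lemma 4.1 (Population Orthogonality).** *Let Assumption 3.2 hold and $P\in\mathcal P_n(\kappa)$. Then $\|\widetilde v\|_2\lesssim1$ and $\mathrm E\big[\|H\widetilde v-\mathbf e_1\|_\infty\mid I_1\big]\lesssim\sigma\eta_n$.*

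From Step 1 we need only the event
$$\mathcal A_n(\varepsilon):=\big\{\|\widetilde\theta-\theta_0\|_2\le\varepsilon,\ \ \|\widetilde\theta-\theta_0\|_1\le\varepsilon^2/\eta_n\big\}.$$
The bootstrap-after-cross-validation estimator of CS can be used under their conditions. For completeness, we record a standard bound under ours. Let $\overline m(t,y):=\int_0^t\psi([x]_1,y)\,dx$, which continues the loss linearly outside $[-1,1]$.

**Lemma 4.2 (Initial Estimator).** *Let Assumption 3.2 hold, $P\in\mathcal P_n(\kappa)$ and $\ln^3p\lesssim n$. There is a constant $C\ge1$ such that the following holds for $1\le A\le1/(C\varepsilon_n)$. With probability at least $1-C/A$, minimizers $\widetilde\theta$ of $\mathbb E_{I_1}[\overline m(X_i^\top\theta,Y_i)]+A\eta_n\|\theta\|_1$ exist and satisfy $\mathcal A_n(CA\varepsilon_n)$.*

Studentization requires one more condition.

**Assumption 4.1 (Non-Degeneracy).** There is a constant $c_U>0$ such that $\mathrm E_Q[\psi(T(Q),Y)^2]\ge c_U$ for all $Q\in\mathcal Q_\kappa$.

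**Theorem 4.2 (Error Bound and Asymptotic Distribution).** *Let Assumption 3.2 hold, let $P\in\mathcal P_n(\kappa)$, and run Algorithm 4.1 with an $(\varepsilon,b)$-weight, where $\eta_n\le\varepsilon\le1$.*

1. *On $\mathcal A_n(\varepsilon)$, we have $\mathrm E[|\widehat\beta-\beta_0|\mid I_1]\lesssim n^{-1/2}+b$.*
2. *Suppose also that Assumption 4.1 holds, $\varepsilon\to0$, $\sqrt n\,b\to0$ and $\mathrm P(\mathcal A_n(\varepsilon))\to1$. Then $\widehat\sigma=O_{\mathrm P}(1)$ and*
$$\sqrt N(\widehat\beta-\beta_0)/\widehat\sigma\overset{D}{\to}\mathrm N(0,1).\tag{4.4}$$

Since $P$ may vary with $n$, the resulting confidence intervals are uniformly valid.

**Corollary 4.1 (When Root-$n$ Inference Is Possible).** *Let Assumptions 3.1–3.3 hold and $\kappa<\kappa'$. If Assumption 4.1 holds and $\sqrt n(\varepsilon_n^2+\Delta_{\kappa'}(\varepsilon_n))\to0$, then Algorithm 4.1 can be tuned so that (4.4) holds uniformly over $\mathcal P_n(\kappa)$. If $\sqrt n(\varepsilon_n^2+\Delta_\kappa(\varepsilon_n))\to\infty$, then no estimator is uniformly root-$n$ consistent over $\mathcal P_n(\kappa')$.*

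**Remark 4.1 (Scope).** Theorem 4.2 does not require $\mathcal Q$ to be convex. Its first part extends to any functional $a^\top\theta_0$ with $\|a\|_2\le1$ upon replacing $\mathbf e_1$ by $a$. The procedure uses a lower bound on $c_Mc_X$ and a weight suited to $\mathcal Q$. We claim optimality of its rate, not of its asymptotic variance. ∎

**Remark 4.2 (Relation to Literature).** Steps 1 and 3 follow the usual one-step construction, as in CS. Step 2 is an approachability strategy in the sense of Blackwell (1956). It uses an exponential potential (see Cesa-Bianchi and Lugosi, 2006) and a truncation in the spirit of Catoni (2012). Deshpande et al. (2018) build debiasing weights sequentially for a different purpose, namely adaptively collected data. ∎

## 5 Rates in the Examples

When the expected loss is smooth, the Jensen modulus reduces to a first-order modulus of its curvature,
$$\omega_\kappa(\varepsilon):=\sup\{|g_Q'(t)-g_{Q'}'(t)|:\ |t|\le\kappa,\ Q,Q'\in\mathcal Q,\ d(Q,Q')\le\varepsilon\}.$$

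**Lemma 5.1 (Curvature Modulus).** *Let Assumptions 3.1 and 3.2 hold. Suppose that the derivatives $g_Q'$, $Q\in\mathcal Q$, exist and are uniformly Lipschitz on $[-1,1]$. Then for $\kappa<\kappa'$,*
$$\Delta_\kappa(\varepsilon)\lesssim\varepsilon^2+\varepsilon\,\omega_\kappa(\varepsilon)\lesssim\varepsilon^2+\Delta_{\kappa'}(\varepsilon).$$

**Theorem 5.1 (Classification of Losses).** *Examples 1–3 satisfy Assumptions 3.1 and 3.2.*

1. *In Example 2, $\Delta_\kappa(\varepsilon)\lesssim\varepsilon^2$ for every $\kappa<1$ if and only if the distributional derivative $\rho''$ is a locally square-integrable function on $(-3,3)$, the range of the residual.*
2. *For every $\kappa\in(0,1)$, the order of $\varepsilon^2+\Delta_\kappa(\varepsilon)$ is as in the table. Under Assumption 3.3 with $q=0$, root-$n$ estimation is possible if and only if $s_0\ln p$ is at most of the order in the last column.*

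| Model | $\varepsilon^2+\Delta_\kappa(\varepsilon)$ | Threshold for $s_0\ln p$ |
|---|---|---|
| Logit and probit | $\varepsilon^2$ | $n^{1/2}$ |
| $\rho(u)=\lvert u\rvert^\alpha$, $\alpha>3/2$ | $\varepsilon^2$ | $n^{1/2}$ |
| $\rho(u)=\lvert u\rvert^{3/2}$ | $\varepsilon^2\sqrt{\ln(1/\varepsilon)}$ | $(n/\ln n)^{1/2}$ |
| $\rho(u)=\lvert u\rvert^\alpha$, $1\le\alpha<3/2$ | $\varepsilon^{1+2\alpha/3}$ | $n^{2\alpha/(2\alpha+3)}$ |
| Expectiles, $0\le\nu\le1$ | $\varepsilon^{1+\nu}$ | $n^{\nu/(1+\nu)}$ |

A Lipschitz derivative of the loss is therefore not necessary for the classical threshold, and a continuous derivative is not sufficient. The last row shows that some condition like the density assumption of CS (their Assumption 5.4) is unavoidable. At $\nu=0$, the minimax rate for one coefficient is $\varepsilon_n$, so debiasing cannot improve on the penalized estimator in the worst case.

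For the panel model, we use the numerical derivative
$$w^h(t,y):=\big(\psi(t+h,y)-\psi(t-h,y)\big)/(2h).$$

**Corollary 5.1 (Panel Censored Model).** *Let $\mathcal Q$ be a class of outcome distributions from Example 4 that satisfies Assumptions 3.2 and 4.1, and let $P\in\mathcal P_n(\kappa)$. Suppose that $s_q\ge1$, $\|\widetilde\theta-\theta_0\|_2=O_{\mathrm P}(\varepsilon_n)$ and $\|\widetilde\theta-\theta_0\|_1=O_{\mathrm P}(\varepsilon_n^2/\eta_n)$. Then (4.4) holds:*

1. *for trimmed LS, with $h=n^{-1/2}$ and $\sigma=2$, if $s_n\ln p=o(n^{1/2})$;*
2. *for trimmed LAD, with $h=n^{-1/5}$ and $\sigma=\sqrt{C_M/h}$, if $s_n\ln p=o(n^{2/5})$.*

Both statements allow $\theta_0=0$. They are sufficient conditions; we make no optimality claim in this example. For the fixed-dimensional theory, see Chetverikov, Sørensen and Honoré (2026).

# Appendices

## A Verification for the Examples

The proofs in this appendix use Theorems 3.1, 4.1 and 4.2 and Lemma 5.1, which are proved in Appendix B.

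**Proof of Theorem 5.1.** The last column of the table follows from the middle one and Theorem 3.1.

*Example 1.* For $y\in\{0,1\}$, the function $m''_{11}(\cdot,y)$ is positive and smooth. Together with $T(\mathrm{Ber}(F(t)))=t$, this gives both assumptions. By Taylor's theorem, $w=m''_{11}$ is an $(\varepsilon,C\varepsilon^2)$-weight. Apply Theorem 4.1.

*Example 2.* Let $\mu$ be the Stieltjes measure of $\rho'$. If $Q$ has density $f$, Fubini's theorem gives
$$g_Q'(t)=\int f(t-u)\,\mu(du).$$
On $[-1,1]$, these derivatives are uniformly bounded and Lipschitz, and they are at least $c_f\,\mu([-\frac12,\frac12])>0$. The score is bounded there, so Assumption 3.2 holds.

Let $f_0(y):=(2-|y|)_+/4$. Mix a triangular density on $[\frac32,2]$ with a small multiple of $f_0$ to obtain a distribution with $g_Q(1)<0$. Similarly, we obtain one with $g_Q(-1)>0$. Take $L$ and $c_f$ such that these two densities and $f_0$ satisfy the Lipschitz and lower bounds of $\mathcal Q$ strictly. Assumption 3.1 follows by convexity. Thus Lemma 5.1 applies, and it remains to study $\omega_\kappa$.

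If $\varphi$ has integral zero and $f_0\pm\varphi\in\mathcal Q$, the two densities are at distance $(\int\varphi^2/f_0)^{1/2}$. Hence
$$2\Big|\int\varphi(t-u)\,\mu(du)\Big|\le\omega_\kappa\Big(\big(\textstyle\int\varphi^2/f_0\big)^{1/2}\Big),\qquad|t|\le\kappa.\tag{A.1}$$

For Part 1, suppose first that $\rho''\in L^2_{\rm loc}(-3,3)$. Then $g_Q'(t)=\mathrm E_Q[\rho''(t-Y)]$, and the integrand is bounded in $L^2(Q)$ uniformly over $Q\in\mathcal Q$ and $|t|\le\kappa$. The Cauchy–Schwarz inequality gives $\omega_\kappa(\varepsilon)\lesssim\varepsilon$.

Conversely, suppose that $\omega_\kappa(\varepsilon)\lesssim\varepsilon$ for all $\kappa$. Fix $|t|<1$ and $0<c<2$. Applying (A.1) to small multiples of $\varphi$ gives $|\int\varphi(t-u)\mu(du)|\le C_{t,c}\|\varphi\|_{L^2}$ for all $\varphi\in C_c^\infty(-c,c)$ with integral zero. Subtracting a multiple of one fixed bump removes the last restriction. By the Riesz representation theorem, $\mu$ has a square-integrable density on $(t-c,t+c)$. These intervals cover $(-3,3)$.

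Now let $\rho=|\cdot|^\alpha$ and $h:=\varepsilon^{2/3}$. The difference $f$ of two densities in $\mathcal Q$ at distance at most $\varepsilon$ is Lipschitz and has $\|f\|_{L^2}\lesssim\varepsilon$. Hence $\|f\|_\infty\lesssim h$. Since $\mu([-h,h])\asymp h^{\alpha-1}$, splitting the integral at $|u|=h$ yields
$$\omega_\kappa(\varepsilon)\lesssim h^\alpha+\varepsilon\Big(\int_h^3u^{2\alpha-4}du\Big)^{1/2}.$$
This gives the three upper bounds.

For the lower bounds, use (A.1) at $t=0$ with a small constant $c>0$. If $\alpha<3/2$, take $\varphi(y):=c[(h-|y|)_+-(h-|y-1|)_+]$. Its $L^2$ norm is $O(c\varepsilon)$, and the left side of (A.1) is of order $h^\alpha$.

If $\alpha=3/2$, put $a:=c\varepsilon/\sqrt{\ln(1/\varepsilon)}$ and
$$\varphi_1(y):=a\big((|y|\vee h)^{-1/2}-1\big)_+,\qquad \varphi(y):=\varphi_1(y)-(1-|y|)_+\textstyle\int\varphi_1 .$$
Then $\varphi$ has Lipschitz constant $O(c)$, vanishing supremum norm and $L^2$ norm $O(c\varepsilon)$. The left side of (A.1) is of order $a\ln(1/\varepsilon)$, as required.

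*Example 3.* Here $g_Q'(t)=2\tau+2(1-2\tau)Q((-\infty,t])$, so Assumption 3.2 holds. Let $U_\pm$ be uniform on $\pm[1,2]$. On $[-1,1]$, we have $g_{U_+}(t)=2\tau(t-\frac32)$ and $g_{U_-}(t)=2(1-\tau)(t+\frac32)$, which gives Assumption 3.1.

For $w(t,y):=2\tau+2(1-2\tau)\mathbf 1(y\le t)$, the left side of (4.1) is $O(|t-T(Q)|^{1+\nu})$. So $w$ is an $(\varepsilon,C\varepsilon^{1+\nu})$-weight, and Theorem 4.1 gives the upper bound.

For the lower bound, let $h:=c\varepsilon$, let $U_0$ be uniform on $[-h/2,h/2]$, and set
$$Q^\pi:=\tfrac12h^\nu U_0+(1-\tfrac12h^\nu)\big((1-\pi)U_++\pi U_-\big)\in\mathcal Q,\qquad\pi\in[0,1].$$
On $[-1,1]$, we have $g_{Q^\pi}=g+\pi K$, where $g:=g_{Q^0}$ and $K$ is affine and bounded away from zero. Thus $T(Q^\pi)=t$ for $\pi=\pi(t):=-g(t)/K(t)$, and $\pi(\pm h)=\tau+O(h)$. For small $c$, the distributions $Q^{\pi(h)}$ and $Q^{\pi(-h)}$ are within distance $\varepsilon$. Their midpoint $M$ satisfies
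$$\begin{aligned}2g_M(0)&=K(0)\big(\pi(h)+\pi(-h)-2\pi(0)\big)\\&=-\big(g(h)+g(-h)-2g(0)\big)+O(h^2).\end{aligned}$$
The last second difference equals $2(1-2\tau)\int(h-|y|)_+\,Q^0(dy)$, whose absolute value is of order $h^{1+\nu}$. Since $|T(M)|\ge|g_M(0)|/C_M$, we obtain $\varepsilon^2+\Delta_\kappa(\varepsilon)\gtrsim\varepsilon^{1+\nu}$. ∎

**Proof of Corollary 5.1.** Let $Q\in\mathcal Q_\kappa$ be generated by the index $t_0=T(Q)$ and the symmetric density $f$. Then $g_Q'(t)=\Xi_+(t,t_0)$ for $t>0$ and $g_Q'(t)=\Xi_-(t,t_0)$ for $t<0$. For trimmed LS,
$$\Xi_+=2\,\mathrm P(V_1>t-t_0),\qquad\Xi_-=2\,\mathrm P(V_2>-t),$$
and for trimmed LAD,
$$\begin{aligned}\Xi_+&=2\int_0^\infty f(y+t-t_0,y)\,dy+\int_{-\infty}^0f(t-t_0,y)\,dy,\\ \Xi_-&=2\int_0^\infty f(y-t_0,y-t)\,dy+\int_{-\infty}^0f(y-t_0,-t)\,dy.\end{aligned}$$
In both cases, $\Xi_\pm$ are uniformly Lipschitz in $(t,t_0)$, and $\Xi_+(0,0)=\Xi_-(0,0)$ by symmetry of $f$.

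Put $\lambda_Q:=\Xi_+(t_0,t_0)$ if $t_0\ge0$, and $\lambda_Q:=\Xi_-(t_0,t_0)$ otherwise. If $t\,t_0\le0$, then $|t|+|t_0|=|t-t_0|$, and we can compare both $g_Q'(t)$ and $\lambda_Q$ with $\Xi_\pm(0,0)$. Hence $|g_Q'(t)-\lambda_Q|\lesssim|t-t_0|$ for all $t\ne0$.

It follows that $w^h_Q(t)\in[c_M,C_M]$ and that the left side of (4.1) is $O(h|t-t_0|+(t-t_0)^2)$. For trimmed LS, $0\le w^h\le2$. For trimmed LAD, $0\le w^h\le1/h$, so $\mathrm E_Q[(w^h)^2]\le C_M/h$. Thus $w^h$ is an $(\varepsilon,b)$-weight with $b\asymp h\varepsilon+\sigma\varepsilon^2$. Take $\varepsilon=A_n\varepsilon_n$, with $A_n\to\infty$ so slowly that $\sqrt n\,b\to0$, and apply Theorem 4.2. ∎

## B Proofs for Statements in Main Text

### B.1 Duality and the Minimax Rate

We use two elementary properties of $d$. If $M=(Q+Q')/2$ and $0\le a\le1$, then
$$|\mathrm E_Qf-\mathrm E_{Q'}f|\le2\,d(Q,Q')\,(\mathrm E_Mf^2)^{1/2},\tag{B.1}$$
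$$d\big(M+a(Q-M),\,M+a(Q'-M)\big)=a\,d(Q,Q').\tag{B.2}$$

Fix $\kappa<\kappa'<1$ and put $\kappa_1:=(\kappa+\kappa')/2$. Choose $A_\pm\in\mathcal Q$ with $T(A_\pm)=\pm(1+\kappa')/2$. On $[-\kappa',\kappa']$, both $g_{A_-}$ and $-g_{A_+}$ are at least $c_M(1-\kappa')/2$. On this interval, define
$$K:=g_{A_-}-g_{A_+},\qquad G_Q:=g_Q/K,$$
and extend $G_Q$ to $\mathbb R$ by its values at the endpoints. The map $Q\mapsto G_Q$ is affine. The functions $G_Q$ are uniformly bounded and Lipschitz, and by (B.1),
$$\|G_Q-G_{Q'}\|_\infty\lesssim d(Q,Q'),\qquad G_{A_-}-G_{A_+}\equiv1.\tag{B.3}$$

We next use $A_\pm$ to move the minimizer of any $Q\in\mathcal Q$ to a prescribed point $t\in[-\kappa',\kappa']$. For a constant $a\in(0,1)$, let $F_Q:=aG_Q+(1-a)G_{A_+}$ and
$$\Pi_tQ:=aQ+\big(1-a+F_Q(t)\big)A_+-F_Q(t)A_- .$$
As $a\to0$, the coefficients of $A_+$ and $A_-$ converge uniformly to $G_{A_-}(t)$ and $-G_{A_+}(t)$, which are bounded away from zero. Fix $a$ so small that both coefficients are at least $a$. Then $\Pi_tQ\in\mathcal Q$, and (B.3) gives
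$$G_{\Pi_tQ}(x)=F_Q(x)-F_Q(t),\qquad T(\Pi_tQ)=t,\qquad\Pi_tQ\ge a(Q+A_++A_-).\tag{B.4}$$

For $0<e\le\kappa_1-\kappa$, call $(t,h,Q_+,Q_-)$ *$e$-admissible* if $|t|\le\kappa_1$, $0\le h\le e$, $Q_\pm\in\mathcal Q$ and $d(Q_+,Q_-)\le e$. For a random variable $Z$ without an atom at zero, define
$$\gamma^Z_{t,h}(Q_+,Q_-):=\mathrm E\big[G_{Q_{\operatorname{sgn}Z}}(t+hZ)-G_{Q_{\operatorname{sgn}Z}}(t)\big].$$
Let $\Gamma(Z,e)$ be the supremum of $|\gamma^Z_{t,h}(Q_+,Q_-)|$ over $e$-admissible quadruples. This is a linearized Jensen gap. If $e|Z|\le\kappa'-\kappa_1$, we also define
$$\Lambda_z:=\Pi_{t+hz}Q_{\operatorname{sgn}z},\qquad\overline\Lambda:=\mathrm E[\Lambda_Z].$$

We need three lemmas, which are proved at the end of this subsection.

**Lemma B.1 (Mixing).** *Suppose that $e|Z|\le\kappa'-\kappa_1$, $\mathrm EZ^2\le1$ and $\mathrm P(Z>0)\in[\frac14,\frac34]$. Then for every $e$-admissible quadruple, $\overline\Lambda\in\mathcal Q_{\kappa'}$ and $\mathrm E[\chi^2(\Lambda_Z\|\overline\Lambda)]\lesssim e^2$. Moreover, $\Gamma(Z,e)\lesssim\sup|T(\overline\Lambda)-t|$, where the supremum is over $e$-admissible quadruples.*

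**Lemma B.2 (Smoothing).** *Let $Z$ be Rademacher or standard normal, and put $b:=e^2+\Gamma(Z,e)$ and $L_t(Q):=(g_Q(t+e)-g_Q(t))/e$. Then:*

1. *$|L_t(Q)-L_t(Q')|\lesssim b/e$ whenever $|t|\le\kappa$, $Q,Q'\in\mathcal Q$ and $d(Q,Q')\le e$;*
2. *$B_\kappa(e)\lesssim b$.*

For the third lemma, let $Z^*$ be standard normal and $\bar z:=(\kappa'-\kappa_1)/e$. For $\varrho\in\{0,e\}$, let $Z_\varrho$ have density
$$\pi_\varrho(z):=(1+\varrho\operatorname{sgn}z)\,\mathbf 1(|z|\le\bar z)\big/\mathrm P(|Z^*|\le\bar z)$$
with respect to the distribution of $Z^*$. For small $e$, both variables satisfy the conditions of Lemma B.1.

**Lemma B.3 (Hidden Index).** *Let Assumption 3.3 hold, and let $e=c\varepsilon_n$ for a sufficiently small constant $c>0$. Then for large $n$, both $Z\in\{Z_0,Z_e\}$ and all $e$-admissible quadruples, $|T(\overline\Lambda)-t|\le2R_n(\kappa')$. In addition, $R_n(\kappa')\gtrsim n^{-1/2}$.*

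**Proof of Theorem 4.1.** Let $w$ be an $(\varepsilon,b)$-weight. Let $Q,Q'\in\mathcal Q_\kappa$ satisfy $d(Q,Q')\le\varepsilon$, with midpoint $M$, and write $T(Q)=t+h$ and $T(Q')=t-h$. By (B.1),
$$2c_M|h|\le|g_Q(t-h)|=|(g_Q-g_{Q'})(t-h)|\le2C_M\varepsilon .$$
Therefore (4.1), (4.2) and (B.1) give
$$2|g_M(t)|\le|h|\,|w_Q(t)-w_{Q'}(t)|+O(b)\lesssim b .$$
Since $|T(M)-t|\le|g_M(t)|/c_M$ and $b\ge\varepsilon^2$, the first inequality follows.

For the second, let $Z$ be Rademacher and $e:=c\varepsilon$. Then $\overline\Lambda$ is the midpoint of $\Lambda_1$ and $\Lambda_{-1}$, and $T(\Lambda_{\pm1})=t\pm h$. If $c$ is small, Lemma B.1 gives $d(\Lambda_1,\Lambda_{-1})\le\varepsilon$. Thus $|T(\overline\Lambda)-t|\le\Delta_{\kappa'}(\varepsilon)$, and so
$$\Gamma(Z,c\varepsilon)\lesssim\Delta_{\kappa'}(\varepsilon).\tag{B.5}$$
Lemma B.2 and (4.3) complete the proof. ∎

**Proof of Theorem 3.1.** *Upper bound.* Apply Lemma 4.2 with $A=8C$, and put $\varepsilon:=CA\varepsilon_n$. Then $\mathrm P(\mathcal A_n(\varepsilon))\ge7/8$. By (4.3) and Theorem 4.1, there is an $(\varepsilon,b)$-weight with $b\lesssim\varepsilon_n^2+\Delta_{\kappa'}(\varepsilon_n)$. The first part of Theorem 4.2 and Markov's inequality give $R_n(\kappa)\lesssim r_n(\kappa')$.

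*Lower bound.* Write $R:=R_n(\kappa')$ and take $e=c\varepsilon_n$ as in Lemma B.3. Lemmas B.1 and B.3 give
$$n^{-1/2}+\Gamma(Z_0,e)+\Gamma(Z_e,e)\lesssim R .$$
By (B.4), $G_{A_+}(x)-G_{A_+}(0)=g_{\Pi_0A_+}(x)/K(x)$ for $|x|\le\kappa'$. This quantity has the sign of $x$, and its absolute value is at least a constant times $|x|$. Hence
$$\gamma^{Z_e}_{0,e}(A_+,A_+)-\gamma^{Z_0}_{0,e}(A_+,A_+)=e\,\mathrm E\big[\operatorname{sgn}(Z_0)\big(G_{A_+}(eZ_0)-G_{A_+}(0)\big)\big]\gtrsim e^2,$$
and therefore $e^2\lesssim R$.

The functions $G_Q$ are uniformly bounded and $\mathrm P(|Z^*|>\bar z)\lesssim e^2$. So $\Gamma(Z^*,e)\le\Gamma(Z_0,e)+O(e^2)\lesssim R$. Lemma B.2, now with the normal distribution, yields $B_\kappa(e)\lesssim R$. Finally, Theorem 4.1 and (4.3) give
$$\varepsilon_n^2+\Delta_\kappa(\varepsilon_n)\lesssim B_\kappa(\varepsilon_n)\lesssim B_\kappa(e)\lesssim R.\qquad∎$$

**Proof of Lemma 5.1.** With the notation of the first part of the proof of Theorem 4.1,
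$$0=g_Q(t+h)+g_{Q'}(t-h)=2g_M(t)+h\big(g_Q'(t)-g_{Q'}'(t)\big)+O(h^2).$$
This gives the first inequality. For the second, let $e=c\varepsilon$ as in (B.5). Since $L_t(Q)=g_Q'(t)+O(e)$, Lemma B.2 gives $e\,\omega_\kappa(e)\lesssim\varepsilon^2+\Delta_{\kappa'}(\varepsilon)$. By (B.2), $\omega_\kappa(\varepsilon)\le\omega_\kappa(e)/c$. ∎

We now prove the three lemmas.

**Proof of Lemma B.1.** The distribution $\overline\Lambda$ is a convex combination of $Q_+,Q_-,A_+,A_-$, so it lies in $\mathcal Q$. Averaging the inequalities $g_{\Lambda_z}(-\kappa')\le0\le g_{\Lambda_z}(\kappa')$ shows that it lies in $\mathcal Q_{\kappa'}$.

Put $x_z:=F_{Q_{\operatorname{sgn}z}}(t+hz)$. Then
$$\Lambda_z-\overline\Lambda=a\big(Q_{\operatorname{sgn}z}-\mathrm E[Q_{\operatorname{sgn}Z}]\big)+(x_z-\mathrm Ex_Z)(A_+-A_-).$$
The first bracket is $Q_+-Q_-$ times a number in $[-1,1]$. By (B.4), $\overline\Lambda\ge a\big(\frac14(Q_++Q_-)+A_++A_-\big)$. Therefore
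$$\chi^2(\Lambda_z\|\overline\Lambda)\le16a\,e^2+4a^{-1}(x_z-\mathrm Ex_Z)^2 .$$
By (B.3) and the Lipschitz property, $|x_z-F_{Q_+}(t)|\lesssim e(1+|z|)$. Hence $\operatorname{var}(x_Z)\lesssim e^2$, which proves the $\chi^2$ bound.

Averaging the first identity in (B.4) gives
$$-G_{\overline\Lambda}(t)=a\,\gamma^Z_{t,h}(Q_+,Q_-)+(1-a)\,\gamma^Z_{t,h}(A_+,A_+),$$
and $|G_{\overline\Lambda}(t)|\lesssim|T(\overline\Lambda)-t|$. Apply this first to the admissible quadruple $(t,h,A_+,A_+)$, which bounds $\gamma^Z_{t,h}(A_+,A_+)$, and then to the given quadruple. ∎

**Proof of Lemma B.2.** *Step 1 (Linearization).* We use Steklov-type means from approximation theory. Let $V\in[0,1]$ be independent of $Z$, with density $2(1-v)$ in the Rademacher case and $2v$ in the normal case. Put $\widetilde G_Q(t):=\mathrm E[G_Q(t+eVZ)]$. In both cases,
$$\widetilde G_Q''(t)=\frac2{e^2}\big(\mathrm E[G_Q(t+eZ)]-G_Q(t)\big)=\frac2{e^2}\,\gamma^Z_{t,e}(Q,Q).$$
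In the first case, this holds because $VZ$ has the triangular density. In the second, $V^2$ is uniform, and the identity follows by integrating the heat equation over variances in $(0,e^2)$.

On $[-\kappa_1,\kappa_1]$, we thus have $|\widetilde G_Q''|\le2b/e^2$. On the same interval, $|\widetilde G_Q(t)-G_Q(t)|=|\mathrm E\,\gamma^Z_{t,eV}(Q,Q)|\le b$. We claim that
$$\big|G_Q(t')-G_Q(t)-(t'-t)\widetilde G_Q'(t)\big|\lesssim b\big(1+(t'-t)^2/e^2\big),\qquad|t|\le\kappa,\ t'\in\mathbb R.\tag{B.6}$$
For $|t'|\le\kappa_1$, this is Taylor's theorem. For $|t'|>\kappa_1$, the left side is $O(|t'-t|)$, and hence $O((t'-t)^2)$ because $|t'-t|\ge\kappa_1-\kappa$. This suffices since $b\ge e^2$.

*Step 2 (Continuity of the slope).* Let $|t|\le\kappa$ and $d(Q,Q')\le e$. Inserting (B.6) into the definition of $\gamma$ gives
$$\gamma^Z_{t,e}(Q,Q')=\tfrac12e\,\mathrm E|Z|\,\big(\widetilde G_Q'(t)-\widetilde G_{Q'}'(t)\big)+O(b).$$
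Hence $|\widetilde G_Q'(t)-\widetilde G_{Q'}'(t)|\lesssim b/e$. Since $g_Q=KG_Q$ with $K$ Lipschitz, (B.6) also gives
$$L_t(Q)=K(t)\widetilde G_Q'(t)+\frac{K(t+e)-K(t)}e\,G_Q(t)+O(b/e).\tag{B.7}$$
Together with (B.3), this proves Part 1.

*Step 3 (Construction of the weight).* By (4.3), we may assume that $b/e$ is below a small constant. Take a finite $e$-net of $[-\kappa,\kappa]$. For each point $u$ of the net, $L_u$ is affine with values in $[c_M,C_M]$. By Part 1 and Lemma C.1, there is a function $w^u$ such that, for all $Q\in\mathcal Q$,
$$|\mathrm E_Qw^u-L_u(Q)|\lesssim b/e,\qquad\big(\mathrm E_Q[(w^u)^2]\big)^{1/2}\lesssim b/e^2 .$$
Let $w(t,\cdot):=w^u$ for a point $u$ of the net nearest to $t$. Then (4.2) holds with $b$ replaced by a constant multiple of $b$.

To verify (4.1), let $Q\in\mathcal Q_\kappa$ and $x:=t-T(Q)$. Apply (B.6) at the base point $u$, once with $t'=t$ and once with $t'=T(Q)$, and subtract. After multiplying by $K(t)=K(u)+O(e)$, we get
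$$g_Q(t)=xK(u)\widetilde G_Q'(u)+O\big(e|x|+b(1+x^2/e^2)\big).$$
By (B.7) and $|G_Q(u)|\lesssim|x|+e$, we have $w_Q(t)=K(u)\widetilde G_Q'(u)+O(|x|+b/e)$. Since $e|x|+x^2+|x|b/e\lesssim b(1+x^2/e^2)$, the function $w$ is an $(e,Cb)$-weight. ∎

**Proof of Lemma B.3.** We use a sparse mixture of alternatives, as in Ingster et al. (2010). The perturbation $\varrho$ of the design plays the role of the covariance perturbation in Cai and Guo (2017).

*Step 1 (Hypotheses).* Let $k:=\lfloor s_n/3\rfloor\ge s_n/6$. Among $p-2$ coordinates, choose $k$ disjoint blocks of size $l:=\lfloor(p-2)/k\rfloor$. Let $\mathcal U$ be the set of unit vectors with exactly one entry equal to $k^{-1/2}$ in each block and zeros elsewhere.

Let $X=(D,1,DW^\top)^\top$ with $D\sim\mathrm{Ber}(1/2)$. Given $D=0$, let $Y\sim\Pi_tA_+$ under all hypotheses. Given $D=1$:

- under $P_0$, the variables $W\sim\mathrm N(0,I_{p-2})$ and $Y\sim\overline\Lambda$ are independent;
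- under $P_u$, $u\in\mathcal U$, the vector $W$ has density $\pi_\varrho(u^\top W)$ with respect to $\mathrm N(0,I_{p-2})$, and $Y\mid W\sim\Lambda_{u^\top W}$.

All conditional distributions lie in $\mathcal Q_{\kappa'}$. The coefficient vector is $(T(\overline\Lambda)-t,\,t,\,0)$ under $P_0$ and $(0,\,t,\,hu)$ under $P_u$. If $c\le1/\sqrt6$, then $h/\sqrt k\le\eta_n$. The sums of $q$th powers are therefore at most $3$ and $1+s_q/3$, respectively, and both are at most $s_q$.

Under $P_0$, the smallest eigenvalue of $\mathrm E[XX^\top]$ is $(3-\sqrt5)/4>1/8$. Passing to $P_u$ changes only the distribution of $u^\top W$, and it changes $\mathrm E[XX^\top]$ by $o(1)$ in operator norm. For any unit vector $v$, we have $(X^\top v)^2\le2+D(W^\top v')^2$ for some unit vector $v'$. Since $\pi_\varrho\le1+o(1)$,
$$\mathrm E\exp\big((X^\top v)^2/9\big)\le(1+o(1))\exp(2/9)\sqrt{9/7}<2 .$$
Hence all hypotheses belong to $\mathcal P_n(\kappa')$.

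*Step 2 (Indistinguishability).* We have $dP_u/dP_0=1+D\,(\ell(u^\top W,Y)-1)$, where $\ell(z,y):=\pi_\varrho(z)\,(d\Lambda_z/d\overline\Lambda)(y)$. By the definition of $\overline\Lambda$, we have $\mathrm E[\ell(Z^*,y)]=1$ for $\overline\Lambda$-almost all $y$. By Lemma B.1,
$$\chi^2:=\int\mathrm E[(\ell(Z^*,y)-1)^2]\,\overline\Lambda(dy)\le2\,\mathrm E[(\pi_\varrho(Z^*)-1)^2]+2\|\pi_\varrho\|_\infty\mathrm E[\chi^2(\Lambda_{Z_\varrho}\|\overline\Lambda)]\lesssim e^2 .$$

If $(Z,Z')$ is standard bivariate normal with correlation $r\ge0$ and $\mathrm Ef(Z)=0$, then the Hermite expansion of $f$ gives $\mathrm E[f(Z)f(Z')]\le r\,\mathrm E[f(Z)^2]$. This is Gebelein's inequality. Applying it for each $y$,
$$\mathrm E_{P_0}\Big[\frac{dP_u}{dP_0}\frac{dP_{u'}}{dP_0}\Big]\le1+\chi^2\,u^\top u' .$$
For independent uniform draws $u,u'$ from $\mathcal U$, we have $u^\top u'=J/k$ with $J\sim\mathrm{Bin}(k,1/l)$. Moreover, $n\chi^2/k\lesssim c^2\ln p$, so $n\chi^2/k\le c_S\ln p$ when $c$ is small. Let $\overline P$ be the average of the measures $P_u^{\otimes n}$. Then
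$$1+\chi^2(\overline P\|P_0^{\otimes n})\le\mathrm E[p^{c_SJ}]\le\exp(kp^{c_S}/l)\to1,$$
because $k/l\lesssim s_n^2/p\le p^{-2c_S}$. The bound is uniform over admissible quadruples.

*Step 3 (Conclusion).* Suppose that $|T(\overline\Lambda)-t|>2R_n(\kappa')$. Then some estimator yields a test of $P_0^{\otimes n}$ against $\overline P$ with both error probabilities at most $1/4$. Their total variation distance would be at least $1/2$, which contradicts Step 2.

For the last claim, use the design of $P_0$. Let $Y\sim\Pi_0A_+$ given $D=0$. Given $D=1$, let $Y$ be independent of $W$ with distribution $\Pi_xA_+$, where $x\in\{0,c'/\sqrt n\}$. Then $\beta_0=x$. By (B.4), $\chi^2(\Pi_xA_+\|\Pi_0A_+)\lesssim x^2$. For small $c'$, the two product measures are at total variation distance less than $1/2$, and the same testing argument applies. ∎

### B.2 Proofs for Section 4.2

**Proof of Lemma 4.1.** The bound on $\|\widetilde v\|_2$ holds by construction. Condition on $I_1$, and let $\mathrm E_{i-1}$ also condition on the first $i-1$ observations of $I_2$. Put $\xi_i:=w_iX_iX_i^\top v_i-\mathbf e_1$. By (4.2) and the moment bounds on $X$,
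$$H\succeq\tfrac12c_Mc_XI_p,\qquad\mathrm E_{i-1}\xi_i=Hv_i-\mathbf e_1,\qquad\mathrm E_{i-1}\xi_{i,j}^2\le C\sigma^2 .$$
The choice of $v_i$ therefore ensures that
$$u_i^\top(Hv_i-\mathbf e_1)\le-\|u_i\|_2+|u_{i,1}|\le0.\tag{B.8}$$

For all real $x$, we have $\exp([x]_1)\le1+x+x^2$. Consequently, $\cosh(z+[x]_1)\le(1+x^2)\cosh z+x\sinh z$ for all real $z$. With $\Phi_i:=\sum_j\cosh M_{i,j}$, inequality (B.8) gives
$$\mathrm E_{i-1}\Phi_i\le(1+C\zeta^2\sigma^2)\Phi_{i-1}+\zeta\,u_i^\top(Hv_i-\mathbf e_1)\le(1+C\eta_n^2)\Phi_{i-1}.$$
Since $\Phi_0=p$ and $\exp\|M_N\|_\infty\le2\Phi_N$, Jensen's inequality yields
$$\mathrm E\|M_N\|_\infty\le\ln(2p)+CN\eta_n^2\lesssim\ln p .$$

The same elementary inequality shows that, for each $j$ and each sign,
$$\exp\Big(\pm\Big(M_{i,j}-\zeta\sum_{i'\le i}(Hv_{i'}-\mathbf e_1)_j\Big)-Ci\eta_n^2\Big)$$
is a supermartingale in $i$. Summing over $j$ and the signs, and using Jensen's inequality again, gives $\mathrm E\|M_N-\zeta N(H\widetilde v-\mathbf e_1)\|_\infty\lesssim\ln p$. Hence
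$$\mathrm E\|H\widetilde v-\mathbf e_1\|_\infty\lesssim\frac{\ln p}{\zeta N}\lesssim\sigma\eta_n.\qquad∎$$

**Proof of Theorem 4.2.** Let $\delta:=\widetilde\theta-\theta_0$, and work on $\mathcal A_n(\varepsilon)$. Write $\mathrm E_*$ for expectation given $I_1$ and $I_2$, and let $i\in I_3$. Since $|X_i^\top\theta_0|\le\kappa$, both $|t_i-X_i^\top\theta_0|$ and $|X_i^\top\widetilde\theta-t_i|$ are at most $|X_i^\top\delta|$. By (4.1),
$$\big|\mathrm E_*[S_i\mid X_i]-w_{Q_{X_i}}(t_i)\,X_i^\top\delta\big|\le b\big(1+(X_i^\top\delta)^2/\varepsilon^2\big).$$
Hölder's inequality then gives $\mathrm E_*[S_iX_i^\top\widetilde v]=\delta^\top H\widetilde v+O(b)$. Therefore
$$\widehat\beta-\beta_0=-(\mathbb E_{I_3}-\mathrm E_*)[S_iX_i^\top\widetilde v]-\delta^\top(H\widetilde v-\mathbf e_1)+O(b).\tag{B.9}$$
By Lemma 4.1, the absolute value of the middle term has conditional expectation given $I_1$ of order at most $(\varepsilon^2/\eta_n)\,\sigma\eta_n\le b$.

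Let $U_i:=\psi(X_i^\top\theta_0,Y_i)$, which has conditional mean zero given $X_i$. Monotonicity of $\psi$ gives $\mathrm E_Q|\psi(t,Y)-\psi(t',Y)|\le C_M|t-t'|$. Interpolating with the fourth moment bound gives $\mathrm E_Q[(\psi(t,Y)-\psi(t',Y))^2]\lesssim|t-t'|^{2/3}$. Together with (4.2),
$$\mathrm E_*\big[(S_i-U_i)^2(X_i^\top\widetilde v)^2\big]\lesssim\varepsilon^{2/3}+b^2/\varepsilon^2,\qquad\mathrm E_*[(U_iX_i^\top\widetilde v)^4]\lesssim1.\tag{B.10}$$
Since $\varepsilon\ge\eta_n\gtrsim n^{-1/2}$, we have $b/\varepsilon\lesssim\sqrt n\,b$. So the first term in (B.9) has conditional standard deviation $O(n^{-1/2}+b)$. This proves Part 1.

Under the conditions of Part 2, the first bound in (B.10) tends to zero. Put $\sigma_*^2:=\mathrm E_*[(U_iX_i^\top\widetilde v)^2]\lesssim1$. Then (B.9), (B.10) and Chebyshev's inequality give
$$\sqrt N(\widehat\beta-\beta_0)=-\sqrt N\,\mathbb E_{I_3}[U_iX_i^\top\widetilde v]+o_{\mathrm P}(1),\qquad\widehat\sigma=\sigma_*+o_{\mathrm P}(1).$$
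Because $\sigma\eta_n\le b/\varepsilon\to0$, Lemma 4.1 gives $(H\widetilde v)_1=1+o_{\mathrm P}(1)$. The operator norm of $H$ is bounded by (4.2). Hence $\sigma_*^2\ge c_Uc_X\|\widetilde v\|_2^2$ is bounded away from zero with probability tending to one. The Berry–Esseen theorem, applied conditionally on $I_1$ and $I_2$, proves (4.4). ∎

**Proof of Lemma 4.2.** Put $\lambda:=A\eta_n$ and $f_\delta:=\overline m(X^\top(\theta_0+\delta),Y)-\overline m(X^\top\theta_0,Y)$. By Assumption 3.2 and the moment bounds on $X$, there is a constant $c>0$ such that, for $\|\delta\|_2\le c$,
$$\mathrm Ef_\delta\ge\tfrac12c_M\,\mathrm E\big[(X^\top\delta)^2\,\mathbf 1(|X^\top\delta|\le1-\kappa)\big]\ge2c\|\delta\|_2^2 .$$
At most $s_n$ entries of $\theta_0$ exceed $\eta_n$ in absolute value, and the remaining entries have $\ell_1$ norm at most $s_n\eta_n$. Thus
$$\|\theta_0+\delta\|_1-\|\theta_0\|_1\ge\|\delta\|_1-2\sqrt{s_n}\|\delta\|_2-2s_n\eta_n .$$
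Let $\Psi(\delta):=c\|\delta\|_2^2+\lambda\|\delta\|_1$ and $r:=2(2+1/c)\lambda^2s_n$. If $A\varepsilon_n$ is small enough, the compact convex set $\{\Psi\le r\}$ lies in $\{\|\delta\|_2\le c\}$. On its boundary, the penalized criterion at $\theta_0+\delta$ exceeds its value at $\theta_0$ by at least
$$r/2-\sup_{\|\delta\|_1\le r/\lambda}|(\mathbb E_{I_1}-\mathrm E)f_\delta| .\tag{B.11}$$

The function $\overline m(\cdot,Y_i)$ is Lipschitz with constant $L_i:=|\psi(-1,Y_i)|\vee|\psi(1,Y_i)|$. We apply symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and Hoeffding's inequality. The expected supremum in (B.11) is then at most a constant times
$$\frac r\lambda\,\eta_n\,\mathrm E\Big[\max_j\big(\mathbb E_{I_1}[L_i^2X_{i,j}^2]\big)^{1/2}\Big]\lesssim\frac rA\Big(\mathrm E\max_j\mathbb E_{I_1}[X_{i,j}^4]\Big)^{1/4}.$$
For independent random vectors $Z_i$ with non-negative entries, Chernozhukov et al. (2015, Lemma 9) show that
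$$\mathrm E\max_j\sum_iZ_{i,j}\lesssim\max_j\sum_i\mathrm EZ_{i,j}+\mathrm E\big[\max_{i,j}Z_{i,j}\big]\ln p .$$
Since $\mathrm E\max_{i,j}X_{i,j}^4\lesssim\ln^2(pn)$ and $\ln^3p\lesssim n$, the expected supremum is $O(r/A)$. By Markov's inequality, (B.11) is positive with probability at least $1-C/A$. On this event, convexity implies that minimizers exist and satisfy $\Psi(\widetilde\theta-\theta_0)\le r$. This gives both error bounds. ∎

**Proof of Corollary 4.1.** For the first claim, Theorem 4.1 and (4.3) allow us to choose $A_n\to\infty$ so slowly that $A_n\varepsilon_n\to0$ and $\sqrt n\,B_\kappa(CA_n\varepsilon_n)\to0$. Apply Lemma 4.2 with $A=A_n$, and then Theorem 4.2. The second claim follows from Theorem 3.1. ∎

## C Fundamental Tool

The next lemma is a version of the duality in Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). We include a proof because $\mathcal Q$ need not be compact.

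**Lemma C.1 (Affine Functionals).** *Let $\mathcal Q$ be convex and dominated by a $\sigma$-finite measure, and let $L:\mathcal Q\to[-C,C]$ be affine. Let $e,\omega>0$, and suppose that $|L(Q)-L(Q')|\le\omega$ whenever $d(Q,Q')\le e$. Then there is a bounded measurable function $w$ such that, for all $Q\in\mathcal Q$,*
$$|\mathrm E_Qw-L(Q)|\le2\omega,\qquad(\mathrm E_Qw^2)^{1/2}\le3\omega/e+C .$$

**Proof.** Put $\lambda:=e^2/\omega$, and let $\mathcal W$ be the weak\* compact ball of radius $3/(2\lambda)$ in $L^\infty$. For $\mathbf Q=(Q_1,Q_2,Q_3)\in\mathcal Q^3$ with average $M$, define
$$\Phi(w,\mathbf Q):=\big(\mathrm E_{Q_1}w-L(Q_1)\big)-\big(\mathrm E_{Q_2}w-L(Q_2)\big)+\lambda\,\mathrm E_Mw^2 .$$
This function is convex and weak\* lower semicontinuous in $w$ on a compact convex set, and affine in $\mathbf Q$ on a convex set. Under these conditions, the minimax theorem of Fan (1953) gives $\min_w\sup_{\mathbf Q}\Phi=\sup_{\mathbf Q}\min_w\Phi$.

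Fix $\mathbf Q$. Let $r$ be the density of $Q_1-Q_2$ with respect to $M$, and let $\chi:=(\mathrm E_Mr^2)^{1/2}$. For $a:=\min\{1/3,e/\chi\}$, the distributions $M\pm a(Q_1-Q_2)$ lie in $\mathcal Q$ and are at distance $a\chi\le e$. Hence
$$|L(Q_1)-L(Q_2)|\le\frac\omega{2a}\le\frac\omega2\Big(3+\frac\chi e\Big).$$
Since $|r|\le3$, the function $w=-r/(2\lambda)$ lies in $\mathcal W$. For this choice,
$$\Phi(w,\mathbf Q)=L(Q_2)-L(Q_1)-\frac{\chi^2}{4\lambda}\le\omega\Big(\frac32+\frac\chi{2e}-\frac{\chi^2}{4e^2}\Big)\le2\omega .$$

There is therefore a single $w\in\mathcal W$ with $\Phi(w,\mathbf Q)\le2\omega$ for all $\mathbf Q$. Taking $Q_1=Q_2=Q_3=Q$ gives $\mathrm E_Qw^2\le2\omega^2/e^2$. Dropping the last term of $\Phi$ shows that $\mathrm E_Qw-L(Q)$ varies by at most $2\omega$ over $\mathcal Q$. Subtract from $w$ the value of this difference at one fixed $Q$. That value is at most $\sqrt2\,\omega/e+C$ in absolute value, and both claims follow. ∎
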